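# Asymptotically Smallest Convex Feasibility Sets for I.I.D. Wavelet Coefficients in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far a feasibility set can be reduced by adding convex constraints. The model consists of $n$ i.i.d. coefficients with a nondegenerate law $G$ of finite variance, observed in white Gaussian noise of known variance. For convex sets that cover every signal with a fixed probability, the optimal volume exponent as $n\to+\infty$ is shown to be the mean entropy of the log-concave projection of the posterior law. One family of constraints attains it for all such $G$, with guaranteed coverage for every $n$. When $G$ is known, one Stein hyperslab of Combettes and Pesquet and one piecewise linear prior constraint provide asymptotic coverage under $G$ and come within a factor $18$ of this limit, in the $n$th root of the volume. The factor cannot be lowered to $1$, and it is unbounded if the prior constraints are restricted to range and moment bounds.

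*Keywords:* confidence set; convex feasibility; log-concave projection; Stein's identity; wavelets.

## 1. Introduction

In a wavelet subband, the observation of a blurred and noisy image takes the form

$$y=\overline x+u\in\mathbb R^n, \tag{1.1}$$

where $\overline x$ collects the coefficients of the blurred image and $u$ is white Gaussian noise. Constrained restoration methods select a solution from a convex feasibility set $S$ that contains $\overline x$ with a prescribed probability. Combettes and Pesquet [4] used Stein's identity to build such sets from the data, and they advocate using as many convex constraints as possible. Our purpose is to find the limit of this program. The size of $S$ will be measured by

$$v_n(S)=\frac1n\log\operatorname{vol}(S), \tag{1.2}$$

so that $e^{v_n(S)}$ is the side of a cube with the same volume. As in [4], the coefficients are i.i.d. with finite variance and the noise level is known.

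Section 2 defines a constant $H_{\mathrm c}(G)$, attached to the nondegenerate law $G$ of the coefficients, and discusses earlier work. In Section 3, we prove that it is an asymptotic lower bound on $v_n$ for all convex sets whose coverage is uniform in the signal. Coverage on average suffices if $G$ has a bounded density. In Section 4, the bound is attained without knowledge of $G$. In Section 5, we show that, for known $G$, two constraints in the format of [4] come within $\log 18$ of it. Section 6 gives an example in which that format misses the bound, and in which the particular constraints used in [4] miss it by an arbitrarily large amount.

## 2. Feasibility model and previous work

### 2.1. Notation

Differential entropy is denoted by $h$, and $W_1$ is the Wasserstein distance of order one. For a law $\mu$ on $\mathbb R$ with finite mean $m_\mu$, set

$$H(\mu)=\inf\Big\{-\int\log f\,d\mu\ \Big|\ f\text{ is a log-concave probability density}\Big\} \tag{2.3}$$

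and

$$U_\mu(a)=\frac12\Big(\int|x-a|\,\mu(dx)-|m_\mu-a|\Big),\qquad d(\mu)=U_\mu(m_\mu). \tag{2.4}$$

Thus $U_\mu(a)$ equals $\int(x-a)_+d\mu$ if $a\ge m_\mu$, and $\int(a-x)_+d\mu$ if $a\le m_\mu$. In particular, $U_\mu$ is $1$-Lipschitz.

### 2.2. General model

After rescaling the noise, the model of [4] reads as follows. It is in force throughout.

**Assumption 2.1.**

(i) The variables $(\overline x_k)_{k\ge1}$ are i.i.d. Their law $G$ has finite variance and is not a Dirac mass.

(ii) The variables $(u_k)_{k\ge1}$ are i.i.d. $\mathcal N(0,1)$ and independent of $(\overline x_k)_{k\ge1}$.

Let $(X,Z,Y)$ be distributed as $(\overline x_1,u_1,y_1)$. The law of $X$ given $Y=t$ is

$$P_t(dx)=\frac{e^{-(t-x)^2/2}\,G(dx)}{\int e^{-(t-w)^2/2}\,G(dw)}. \tag{2.5}$$

It depends continuously on $t$, in total variation and in $W_1$. We write $m(t)$, $U_t$, and $d(t)$ for $m_{P_t}$, $U_{P_t}$, and $d(P_t)$. The function $d$ is continuous and positive, and $m$ is smooth with $m'(t)=\operatorname{Var}(P_t)>0$. The central quantity is

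$$H_{\mathrm c}(G)=\mathsf E\,H(P_Y). \tag{2.6}$$

A *convex rule* is a sequence of maps $y\mapsto S_n(y)$ with Borel graphs, whose values are closed convex subsets of $\mathbb R^n$. It may depend on $G$. Given $\mathsf c\in\,]0,1[$, the rule has

- *average level* $\mathsf c$ if $\liminf_n\mathsf P(\overline x\in S_n(y))\ge\mathsf c$;
- *uniform level* $\mathsf c$ if $\liminf_n\inf_{x\in\mathbb R^n}\mathsf P(x\in S_n(x+u))\ge\mathsf c$.

No restriction is placed on the number or the form of the constraints, or on the bases in which they are expressed.

### 2.3. Previous work

Two kinds of constraints from [4] will concern us. A *prior constraint* is

$$\sum_{k=1}^n\varphi(x_k)\le n\delta, \tag{2.7}$$

where $\varphi\colon\mathbb R\to\,]-\infty,+\infty]$ is lower semicontinuous and convex, and $\delta>\mathsf E\varphi(X)$. Range constraints correspond to the convex indicator function of an interval. Moment constraints and Besov balls within a subband correspond to $\varphi=|\cdot|^p$, $p\ge1$.

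A *Stein hyperslab* of level $\mathsf c$ is defined by

$$\Big|\sum_{k=1}^n\big((x_k-y_k)\psi(y_k)+\psi'(y_k)\big)\Big|\le\sqrt2\operatorname{erf}^{-1}(\mathsf c)\Big(\sum_{k=1}^n\big(\psi(y_k)^2+\psi'(y_k)^2\big)\Big)^{1/2}. \tag{2.8}$$

Here $\psi$ must be *admissible*: it is continuous and piecewise differentiable, $0<\mathsf E\psi(Y)^2<+\infty$, $\mathsf E\psi'(Y)^2<+\infty$, and $|t|\psi(t)^2e^{-(t-\theta)^2/2}\to0$ as $|t|\to+\infty$ for every $\theta$.

**Proposition 2.1.** [4, Proposition 3.3 and Theorem 3.1] *At $x=\overline x$, the summands on the left of (2.8) are centered and have finite variance, and (2.8) holds with probability tending to $\mathsf c$.*

The minimizer in (2.3) is called the log-concave projection of $\mu$. We use the following results of Dümbgen, Samworth, and Schuhmacher.

**Proposition 2.2.** [6, Section 2] *Let $\mu$ have a finite mean and not be a Dirac mass. Then (2.3) has a unique upper semicontinuous minimizer $f_\mu$. It satisfies $h(f_\mu)=H(\mu)$, and $\int\varphi f_\mu\le\int\varphi\,d\mu$ for every convex $\varphi$. If $\mu_n\to\mu$ in $W_1$, then $H(\mu_n)\to H(\mu)$ and $f_{\mu_n}\to f_\mu$ in $L^1$.*

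Without convexity, the smallest volume of a set of given product measure is governed by the entropy [5, Chapter 8]. For log-concave laws the optimal sets are already convex, and their geometry is studied in [9]. Samworth and Yuan [13] showed that the log-concave projection preserves independence. This is the result closest to Section 3. It concerns expected log-likelihoods, however, and the uniform density on a set that misses any mass has expected log-likelihood $-\infty$.

Adaptive confidence sets for normal means have mostly been studied in the form of balls [1,2,11], and minimum volume regions are considered in [7]. Constraint sets are related to maximum entropy models in [8]. Limits on the mean square error of convex penalties appear in [3,14].

### 2.4. Remarks

To our knowledge, these works leave three questions open.

- What is the smallest volume of a convex feasibility set when the posterior is not log-concave, as is the case for sparse wavelet models?
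- Can this volume be reached with bounds computed from the data alone?
- How much is lost by using only (2.7) and (2.8)?

We treat them at the level of the exponent (1.2). No claim is made about rates of convergence or about the mean square error of a particular feasible point.

## 3. A lower bound for all convex constraints

### 3.1. Preliminary estimates

**Proposition 3.1.** *If $\mu$ has a finite mean and is not a Dirac mass, then*

$$\log\big(e\,d(\mu)\big)\le H(\mu)\le\log\big(4e\,d(\mu)\big). \tag{3.9}$$

**Proof.** Write $d=d(\mu)$. The density $(4d)^{-1}e^{-|x-m_\mu|/(2d)}$ gives the upper bound.

For the lower bound, let $x_0$ and $x_1$ be the conditional means of $\mu$ on the two sets $\{x\le m_\mu\}$ and $\{x>m_\mu\}$. Label them so that the set associated with $x_1$ has mass $p\ge1/2$, and put $\alpha=p/(1-p)\ge1$. Then $|x_1-x_0|=d/(p(1-p))=d(1+\alpha)^2/\alpha$.

Let $B$ have density $\alpha b^{\alpha-1}$ on $[0,1]$, so that $\mathsf EB=p$, and put $X'=(1-B)x_0+Bx_1$. If $f$ is a log-concave density and $\ell=-\log f$, convexity and Gibbs' inequality give

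$$\int\ell\,d\mu\ge(1-p)\ell(x_0)+p\,\ell(x_1)\ge\mathsf E\ell(X')\ge h(X')=\log(ed)+2\log(1+1/\alpha)-1/\alpha.$$

It remains to note that $2\log(1+s)\ge s$ on $[0,1]$. □

Fix two bounded open intervals $J_1,J_2$ at positive distance, both of positive $G$-measure. Every law $\mu$ with finite mean satisfies

$$2d(\mu)\ge\operatorname{dist}(J_1,J_2)\min\{\mu(J_1),\mu(J_2)\}. \tag{3.10}$$

By (2.5), $P_t(J_i)\ge e^{-C(1+t^2)}$ for some $C$. Moreover, $\mathsf Ed(Y)<+\infty$. Hence (3.9) shows that $H(P_Y)$ is integrable, and $H_{\mathrm c}(G)$ is finite.

To accommodate atoms, we introduce laws $G_n$ in one of two ways. Either $G$ has a bounded density and $G_n=G$, or $G_n$ is the convolution of $G$ with the uniform law on $[-1/n,1/n]$. Let $P_{n,t}$ be the posterior associated with $G_n$. In both cases there are $C>0$ and $n_0$ such that, for $n\ge n_0$ and all $t$,

$$P_{n,t}(J_i)\ge2e^{-C(1+t^2)}\quad\text{and}\quad\frac{dP_{n,t}}{dx}\le e^{b_n(t)},\quad\text{where }b_n(t)=\log n+C(1+t^2). \tag{3.11}$$

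For fixed $t$, $P_{n,t}$ converges weakly to $P_t$ and has bounded second moments.

The next result shows that the loss in (2.3) can be truncated. Put

$$\tau_n(t)=\inf_f\int\min\{-\log f,\,n^{1/3}\}\,dP_{n,t}, \tag{3.12}$$

where $f$ runs over log-concave densities. As an infimum of continuous functions, $\tau_n$ is measurable.

**Proposition 3.2.** *Almost surely, $\liminf_n n^{-1}\sum_{k=1}^n\tau_n(y_k)\ge H_{\mathrm c}(G)$.*

**Proof.** We claim that, for some $C'$,

$$\liminf_n\tau_n(t)\ge H(P_t)\quad\text{and}\quad(\forall n\ge n_0)\ \ \tau_n(t)\ge-C'(1+t^2). \tag{3.13}$$

Given $f$, let $V$ be the integral in (3.12), let $I=\{-\log f\le n^{1/3}\}$, and let $\beta=1-P_{n,t}(I)$. Since $-\log f\ge-b_n(t)-fe^{-b_n(t)}$, (3.11) yields

$$V\ge\beta n^{1/3}-b_n(t)-1. \tag{3.14}$$

If $\beta\ge n^{-1/4}$, then $V\ge n^{1/12}-\log n-C(1+t^2)-1$. This settles both claims for such $f$.

If $\beta<n^{-1/4}$, we use $V\ge(1-\beta)H(P_{n,t}(\cdot\mid I))$. Along any sequence of such densities, the conditional laws converge to $P_t$ in $W_1$, so Proposition 2.2 gives the first claim. For the second, suppose that $n^{-1/4}\le e^{-C(1+t^2)}$. Then the conditional law gives mass at least $e^{-C(1+t^2)}$ to each $J_i$, and (3.9)–(3.10) apply. Otherwise $\log n<4C(1+t^2)$, and (3.14) applies. This proves (3.13).

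Now apply the strong law of large numbers to $\inf_{n\ge N}\tau_n$, and let $N\to+\infty$ by monotone convergence. □

### 3.2. The volume bound

**Theorem 3.1.** *Suppose that the convex rule $(S_n)$ has uniform level $\mathsf c$, or that it has average level $\mathsf c$ and $G$ has a bounded density. Then, for every $\varepsilon>0$,*

$$\liminf_{n\to+\infty}\mathsf P\big(v_n(S_n(y))>H_{\mathrm c}(G)-\varepsilon\big)\ge\mathsf c.$$

**Proof.** Use the smoothed laws $G_n$ in the first case and $G_n=G$ in the second. Fix $y$, and let $\xi$ have law $Q_{n,y}=\bigotimes_{k=1}^nP_{n,y_k}$. Let $K$ be a closed convex set with $v_n(K)\le H_{\mathrm c}(G)-\varepsilon$. We shall bound $Q_{n,y}(K)$ independently of $K$. Since $Q_{n,y}$ has a density, we may assume that $K$ has nonempty interior and disregard its boundary.

Let $\rho_k$ be the marginal density of the first $k$ coordinates under the uniform law on $K$, with $\rho_0=1$. Marginals of log-concave densities are log-concave [12]. Hence

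$$f_k=\frac{\rho_k(\xi_1,\dots,\xi_{k-1},\cdot)}{\rho_{k-1}(\xi_1,\dots,\xi_{k-1})}$$

is a log-concave density on $\mathbb R$. When the denominator vanishes, let $f_k$ be the standard normal density. Set $W_k=\min\{-\log f_k(\xi_k),n^{1/3}\}$. If $\xi\in\operatorname{int}K$, then $\prod_kf_k(\xi_k)=1/\operatorname{vol}(K)$, and therefore

$$\sum_{k=1}^nW_k\le n(H_{\mathrm c}(G)-\varepsilon).$$

Conditionally on $\xi_1,\dots,\xi_{k-1}$, the mean of $W_k$ is at least $\tau_n(y_k)$, and the mean of $f_k(\xi_k)$ is at most $e^{b_n(y_k)}$. By Markov's inequality, the event $W_k<-b_n(y_k)-s$ thus has conditional probability at most $e^{-s}$. It follows that the conditional second moment of $W_k$ is at most $n^{2/3}+2b_n(y_k)^2+4$.

By Proposition 3.2, almost surely $\sum_k\tau_n(y_k)\ge n(H_{\mathrm c}(G)-\varepsilon/2)$ for large $n$. Chebyshev's inequality for the martingale obtained by centering the $W_k$ then gives

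$$Q_{n,y}(K)\le\frac4{\varepsilon^2n^2}\sum_{k=1}^n\big(n^{2/3}+2b_n(y_k)^2+4\big). \tag{3.15}$$

The right-hand side tends to $0$ almost surely, because $\mathsf EY^2<+\infty$ implies $\sum_ky_k^4\le\max_ky_k^2\sum_ky_k^2=o(n^2)$.

Finally, the rule has coverage at least $\mathsf c-o(1)$ when the coefficients are drawn from $G_n$. Smoothing moves $\overline x$ by at most $n^{-1/2}$ in Euclidean norm, so it changes the law of $y$ by at most $n^{-1/2}$ in total variation. With $y$ drawn from the original model, we conclude from (3.15) that

$$\mathsf c-o(1)\le\mathsf E\,Q_{n,y}(S_n(y))\le\mathsf P\big(v_n(S_n(y))>H_{\mathrm c}(G)-\varepsilon\big)+o(1).\qquad\square$$

**Remark 3.1.** Average coverage alone does not suffice for arbitrary $G$. If $G$ is carried by $\{0,1\}$, take the facet of $[0,1]^n$ on which the coordinate with the largest observation equals $1$. It has volume zero and contains $\overline x$ with probability tending to one.

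**Remark 3.2.** Suppose that $G$ has a bounded density $g$. Without convexity, the optimal exponent at a given average level is $h(X\mid Y)$, by the usual typical set argument [5]. The cost of convexity is therefore

$$H_{\mathrm c}(G)-h(X\mid Y)=\mathsf E\,\mathrm{KL}(P_Y\,\|\,f_{P_Y}).$$

It vanishes if and only if $e^{-x^2/2}g(x)$ has a log-concave version. It is thus positive for every generalized Gaussian law with exponent less than $1$. It is also unbounded. For $G=\frac12\mathcal N(0,1)+\frac12\mathcal N(0,s^2)$ and $s\downarrow0$, we have $h(X\mid Y)\le h(X)\to-\infty$, whereas (3.9)–(3.10) keep $H_{\mathrm c}(G)$ bounded below.

## 4. New constraints attaining the bound

### 4.1. Constraint set construction

To a real trigonometric polynomial $p(z,t)=\sum c_{\omega,\nu}e^{i(\omega z+\nu t)}$ we associate the real function $\widetilde p(t)=\sum c_{\omega,\nu}e^{-\omega^2/2-\omega\nu}e^{i\nu t}$. The Gaussian characteristic function gives

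$$(\forall\theta\in\mathbb R)\quad\mathsf E\,p(Z,\theta+Z)=\mathsf E\,\widetilde p(\theta+Z). \tag{4.16}$$

For a single exponential, differentiating at $\omega=0$ returns Stein's identity. Estimating unobservable sums through identities of this kind is Robbins' "$u,v$" method; see [15].

Let $(p_j)_{j\ge1}$ enumerate the real trigonometric polynomials with frequencies in $2\pi\mathbb Q$ and coefficients in $\mathbb Q+i\mathbb Q$. Let $\ell_j(\cdot,t)$ be the greatest convex minorant of $z\mapsto z^2+p_j(z,t)$. It is finite and jointly continuous in $(z,t)$. Fix integers $q_n\to+\infty$ and define

$$S_n^\star(y)=\bigcap_{j=1}^{q_n}\Big\{x\in\mathbb R^n\ \Big|\ \sum_{k=1}^n\ell_j(y_k-x_k,y_k)\le\delta_j\Big\}, \tag{4.17}$$

where

$$\delta_j=n+\sum_{k=1}^n\widetilde p_j(y_k)+\kappa_j\sqrt{\frac{2^jn}{1-\mathsf c}},\qquad\kappa_j=\sqrt2+\|p_j\|_\infty+\|\widetilde p_j\|_\infty. \tag{4.18}$$

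This convex rule does not depend on $G$.

### 4.2. Confidence and volume analysis

**Proposition 4.1.** *For every $\varepsilon>0$ there is a continuous function $\lambda(z,t)$, convex in $z$ and periodic in $t$ with an integer period, such that $|\lambda(z,t)|/(1+|z|)$ is bounded,*

$$(\forall t\in\mathbb R)\ \int e^{-\lambda(z,t)}dz\le1,\qquad\text{and}\qquad\mathsf E\lambda(Z,Y)\le H_{\mathrm c}(G)+\varepsilon.$$

**Proof.** Fix $s\in\mathbb R$ and put $\ell(z)=-\log f_{P_s}(s-z)$. This lower semicontinuous convex function is bounded below by $\alpha|z|-\beta$ for some $\alpha>0$ and $\beta$. For $L\ge\alpha$, the convex Lipschitz functions $\ell^L(z)=\inf_w(\ell(w)+L|z-w|)$ obey the same bound and increase to $\ell$. Hence $\int e^{-\ell^L}\to1$. Normalizing one of them gives a convex Lipschitz function $\lambda_s$ such that $\int e^{-\lambda_s}=1$ and

$$\int\lambda_s(t-x)\,P_t(dx)<H(P_t)+\varepsilon/3$$

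at $t=s$. By continuity, this inequality persists on a bounded open neighborhood $O_s$ of $s$.

Cover $[-R,R]$ by finitely many sets $O_{s_i}$. Take continuous functions $\chi_i\ge0$ supported in them, whose sum is at most $1$ and equals $1$ on $[-R,R]$. Put

$$\lambda^0(z,t)=\sum_i\chi_i(t)\lambda_{s_i}(z)+\Big(1-\sum_i\chi_i(t)\Big)(|z|+\log2).$$

Convexity of the exponential gives $\int e^{-\lambda^0(z,t)}dz\le1$. For $R$ large,

$$\mathsf E\lambda^0(Z,Y)\le H_{\mathrm c}(G)+\frac\varepsilon3+\mathsf E\big[1_{\{|Y|>R\}}(|H(P_Y)|+|Z|+1)\big]\le H_{\mathrm c}(G)+\frac{2\varepsilon}3.$$

The function $\lambda^0$ does not depend on $t$ for large $|t|$. Restrict it to $|t|\le T/2$ and extend it periodically. By dominated convergence, a large integer $T$ gives the required $\lambda$. □

**Theorem 4.1.** *For every $n$ and every $x\in\mathbb R^n$, $\mathsf P(x\in S_n^\star(x+u))\ge\mathsf c$. Moreover, for every $G$ satisfying Assumption 2.1,*

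$$\limsup_{n\to+\infty}v_n(S_n^\star(y))\le H_{\mathrm c}(G)\quad\text{almost surely}.$$

**Proof.** Let $y=x+u$ with $x$ fixed. By (4.16), the variables $u_k^2-1+p_j(u_k,y_k)-\widetilde p_j(y_k)$ are centered. They are independent, with standard deviations at most $\kappa_j$. Since $\ell_j\le z^2+p_j$, Chebyshev's inequality shows that $x$ violates the $j$th constraint with probability at most $2^{-j}(1-\mathsf c)$. Summing over $j$ proves the first assertion.

Next, take $\lambda$ from Proposition 4.1 and put $r_M(z,t)=\max\{\lambda(z,t)-z^2,-M\}$. For $M$ large, $1+\mathsf Er_M(Z,Y)\le H_{\mathrm c}(G)+2\varepsilon$. The function $r_M$ is bounded and continuous, and it equals its minimum $-M$ for large $|z|$, uniformly in $t$.

Restrict $r_M$ to $|z|\le T/2$ and extend it periodically in $z$. For a large integer $T$, this gives a continuous doubly periodic function $r\ge r_M$ with $\mathsf Er(Z,Y)\le\mathsf Er_M(Z,Y)+\varepsilon$. By Fejér's theorem, $r\le p_j\le r+\varepsilon$ for some $j$.

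Thus $\lambda\le z^2+p_j$ and, since $\lambda$ is convex in $z$, $\lambda\le\ell_j$. As soon as $q_n\ge j$,

$$\operatorname{vol}(S_n^\star(y))\le\int_{\mathbb R^n}\exp\Big(\delta_j-\sum_k\lambda(y_k-x_k,y_k)\Big)dx\le e^{\delta_j}.$$

By the strong law and (4.16), $\delta_j/n\to1+\mathsf Ep_j(Z,Y)\le H_{\mathrm c}(G)+4\varepsilon$ almost surely. Let $\varepsilon\downarrow0$ along a sequence. □

Theorems 3.1 and 4.1 identify $H_{\mathrm c}(G)$ as the optimal exponent for convex rules of uniform level $\mathsf c$. It does not depend on $\mathsf c$, and knowing $G$ does not improve it.

## 5. Near optimality of a single Stein hyperslab

### 5.1. Choice of $\varphi$

The constraints (4.17) adapt their shape to each observation $y_k$. A prior constraint combined with a hyperslab can only add to a fixed function $\varphi$ a linear term depending on $y_k$. We show that the loss is bounded, because the posteriors have monotone likelihood ratios.

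**Proposition 5.1.** *If $s<t$ and $a\ge m(s)$, then*

$$\int(x-a)_+\,dP_s\le\min\Big\{1,\frac{d(s)}{m(t)-m(s)}\Big\}\int(x-a)_+\,dP_t. \tag{5.19}$$

**Proof.** The ratio $dP_t/dP_s$ is increasing, and nondecreasing functions are nonnegatively correlated under any law on $\mathbb R$. This gives the factor $1$.

Apply the same fact under the law $(x-m(s))_+P_s(dx)/d(s)$ to $dP_t/dP_s$ and to $(x-a)_+/(x-m(s))$, which is nondecreasing on $]m(s),+\infty[$. We obtain

$$d(s)\int(x-a)_+dP_t\ge\int(x-a)_+dP_s\int(x-m(s))_+dP_t.$$

The last integral is at least $m(t)-m(s)$. □

Given $\varphi$, define

$$\Lambda(s)=\log\int e^{sx-\varphi(x)}dx,\qquad F(t)=\int\varphi\,dP_t+\inf_s\big(\Lambda(s)-s\,m(t)\big). \tag{5.20}$$

**Proposition 5.2.** *There is a finite sum $\varphi(x)=\sum_jw_j|x-a_j|$, with $w_j>0$, such that $\mathsf EF(Y)<H_{\mathrm c}(G)+\log18$.*

**Proof.** We select the knots by a greedy procedure of Vitali type. Start from $E_0=[-R,R]$. While the compact set $E_{j-1}$ is nonempty, let $t_j$ minimize $d$ on it, and set

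$$a_j=m(t_j),\qquad d_j=d(t_j),\qquad E_j=\{t\in E_{j-1}\mid|m(t)-a_j|\ge3d(t)\}.$$

The $d_j$ are nondecreasing, so

$$(\forall i\ne j)\quad|a_i-a_j|\ge3\max\{d_i,d_j\}. \tag{5.21}$$

The procedure therefore stops. Considering the step at which a point is removed, we also get

$$(\forall t\in[-R,R])(\exists j)\quad|m(t)-a_j|\le3d(t)\ \text{ and }\ d_j\le d(t). \tag{5.22}$$

Relabel the knots in increasing order, and let $w_j=7/(60d_j)$.

Fix $t\in\mathbb R$, and let $a_i$ be the first knot with $a_i\ge m(t)$, if there is one. For $l\ge i$, apply (5.19) along $t\le t_i<\dots<t_l$. By (5.21), this gives $U_t(a_l)\le3^{-(l-i)}d_l$. The knots below $m(t)$ are treated by reflection. Hence $\sum_lU_t(a_l)/d_l\le3$, and

$$\int\varphi\,dP_t-\varphi(m(t))=2\sum_lw_lU_t(a_l)\le\frac7{10}. \tag{5.23}$$

Now let $D>0$ be such that some knot satisfies $|m(t)-a_j|\le3D$ and $d_j\le D$. By (5.21), any knot between $a_j$ and $m(t)$ has the same two properties. We may thus assume that $\varphi$ is affine between $a_j$ and $m(t)$ and, by symmetry, that $a_j\le m(t)$. The jump of $\varphi'$ at $a_j$ is

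$$\frac7{30d_j}\ge\frac1{10D}+\frac2{15D}.$$

Take $s=\varphi'_+(a_j)-1/(10D)$ and $B(x)=\varphi(x)-\varphi(a_j)-s(x-a_j)$. Then

$$B(x)\ge\frac{(x-a_j)_+}{10D}+\frac{2(a_j-x)_+}{15D}\qquad\text{and}\qquad B(m(t))\le\frac3{10}.$$

Consequently,

$$\Lambda(s)-s\,m(t)+\varphi(m(t))=\log\int e^{-B}+B(m(t))\le\log(17.5\,D)+\frac3{10}.$$

Adding (5.23) yields $F(t)\le\log(17.5\,eD)$.

For $|t|\le R$, (5.22) allows $D=d(t)$, and (3.9) gives $F(t)\le H(P_t)+\log17.5$. For every $t$, (5.22) applied at $0$ allows $D=d(0)+|m(t)-m(0)|$. This second bound on $F(Y)$ is integrable and does not depend on $R$. Therefore $\mathsf EF(Y)\le H_{\mathrm c}(G)+\log17.5+o(1)$ as $R\to+\infty$. □

### 5.2. Choice of $\psi$

**Theorem 5.1.** *Let $G$ satisfy Assumption 2.1 and let $\mathsf c\in\,]0,1[$. There are a prior constraint (2.7) with piecewise linear $\varphi$ and a Stein hyperslab (2.8) with smooth bounded $\psi$, both depending on $G$, whose intersection $S_n(y)$ has average level $\mathsf c$ and satisfies*

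$$\limsup_{n\to+\infty}v_n(S_n(y))\le H_{\mathrm c}(G)+\log18\quad\text{almost surely}.$$

**Proof.** Take $\varphi$ from Proposition 5.2 and put $w=\sum_jw_j$. The function $\Lambda$ is smooth and strictly convex on $]-w,w[$ and tends to $+\infty$ at both ends. Hence $\psi=(\Lambda')^{-1}\circ m$ is smooth, bounded, and strictly increasing, and $s=\psi(t)$ attains the infimum in (5.20).

The density $e^{sx-\varphi(x)-\Lambda(s)}$ has a $2w$-Lipschitz logarithm, so it is bounded by $w$. Its variance $\Lambda''(s)$ is thus at least $1/(12w^2)$. Since $m'(Y)=\operatorname{Var}(Z\mid Y)$, we get $0<\psi'(Y)\le12w^2\,\mathsf E(Z^2\mid Y)$. Therefore $\psi$ is admissible. For any $\delta>\mathsf E\varphi(X)$, Proposition 2.1 and the law of large numbers show that the rule has average level $\mathsf c$.

Proposition 2.1 also gives $\mathsf E(Y\psi(Y)-\psi'(Y))=\mathsf E(m(Y)\psi(Y))$. Almost surely, every $x$ in the hyperslab thus satisfies $\sum_kx_k\psi(y_k)\ge n\mathsf E(m(Y)\psi(Y))-o(n)$, uniformly in $x$. Integrating $\exp\sum_k(x_k\psi(y_k)-\varphi(x_k))$ over $S_n(y)$, we find

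$$v_n(S_n(y))\le\delta-\mathsf E\big(m(Y)\psi(Y)\big)+\frac1n\sum_k\Lambda(\psi(y_k))+o(1).$$

The variable $\Lambda(\psi(Y))$ is integrable, since it lies between $\min\Lambda$ and $\Lambda(0)+w|m(Y)|$. The right-hand side therefore tends to $\delta-\mathsf E\varphi(X)+\mathsf EF(Y)$. Choose $\delta$ close enough to $\mathsf E\varphi(X)$. □

## 6. An example

Call a rule *standard* if it is the intersection of finitely many prior constraints and finitely many Stein hyperslabs, whose functions, constants $\delta$, and levels do not depend on $n$. Such a rule cannot exclude a signal that has the correct conditional means and obeys the prior constraints.

**Proposition 6.1.** *Let $(S_n)$ be standard. Let $X'$ be a bounded random variable with a conditional density $f'(\cdot\mid Y)$, such that $h(X'\mid Y)$ is finite and $\mathsf E(X'\mid Y)=m(Y)$. Suppose that $\mathsf E\varphi(X')\le\mathsf E\varphi(X)$ for each $\varphi$ used by the rule. Then, for every $\varepsilon>0$, $\mathsf P(v_n(S_n(y))\ge h(X'\mid Y)-\varepsilon)\to1$.*

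**Proof.** Given $y$, draw independent $x'_k$ from $f'(\cdot\mid y_k)$. With probability tending to one, $x'$ obeys the prior constraints and

$$\prod_kf'(x'_k\mid y_k)\le e^{-n(h(X'\mid Y)-\varepsilon/2)}. \tag{6.24}$$

Let $\Psi$ be the vector formed by a maximal linearly independent subfamily of the functions $\psi$ in use, and put

$$T_n(x)=n^{-1/2}\sum_k\big((x_k-y_k)\Psi(y_k)+\Psi'(y_k)\big).$$

The sum on the left of (2.8) is linear in $\psi$, and the right-hand side divided by $\sqrt n$ has a positive limit. So there is $\rho>0$ such that, almost surely for large $n$, the condition $\|T_n(x)\|\le\rho$ implies all the hyperslab constraints. Now

$$T_n(x')=\mathsf E(T_n(\overline x)\mid y)+n^{-1/2}\sum_k(x'_k-m(y_k))\Psi(y_k).$$

The first term is bounded in $L^2$ by Proposition 2.1. For almost every observation sequence, the second is conditionally asymptotically normal, with nonsingular covariance $\mathsf E(\operatorname{Var}(X'\mid Y)\Psi(Y)\Psi(Y)^{\top})$. Indeed, Lindeberg's condition holds because $X'$ is bounded and $\max_k\|\Psi(y_k)\|=o(\sqrt n)$. This convergence is uniform over balls.

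Consequently, the conditional probability $\pi_n(y)$ that $x'\in S_n(y)$ and (6.24) both hold is bounded away from zero in probability. Finally, $\operatorname{vol}(S_n(y))\ge\pi_n(y)\,e^{n(h(X'\mid Y)-\varepsilon/2)}$. □

**Theorem 6.1.** *Let $G$ be uniform on $\{A,2A,3A\}$, with $A$ sufficiently large.*

(i) *There is $\gamma>0$, depending only on $A$, such that every standard rule satisfies $v_n(S_n(y))\ge H_{\mathrm c}(G)+\gamma$ with probability tending to one.*

(ii) *If all its prior constraints are range or moment constraints, a standard rule satisfies $v_n(S_n(y))\ge H_{\mathrm c}(G)+A^2/25$ with probability tending to one.*

**Proof.** Put $I=[2A-1,2A+1]$, so that $\mathsf P(Y\in I)>1/5$. For $t\in I$, each outer atom has posterior mass at most $e^{A-A^2/2}$. Hence

$$(\forall t\in I)\quad\max\{d(t),|m(t)-2A|\}\le2Ae^{A-A^2/2}. \tag{6.25}$$

(i) Write $f_t=f_{P_t}$. By Proposition 2.2, this density is carried by $[A,3A]$ and has mean $m(t)$, and

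$$\Delta(t)=\int(2A-x)_+\,dP_t-\int(2A-x)_+f_t(x)\,dx\ge0.$$

As $t\to+\infty$, the first integral is of exact order $e^{-2At}$, while $3A-m(t)=O(e^{-At})$. A nonnegative log-concave variable $W$ satisfies $\mathsf EW^3\le6(\mathsf EW)^3$ [10]. Applied to $3A-x$ under $f_t$, together with Markov's inequality, this shows that the second integral is $O(e^{-3At})$. Thus $\mathsf E\Delta(Y)>0$.

Put $\theta=\min\{1,\mathsf E\Delta(Y)/2\}$. For $t\notin I$, let $f'(\cdot\mid t)=f_t$. For $t\in I$, mix $f_t$ with the uniform density on $[m(t)-1,m(t)+1]$, giving the latter weight $\theta$. The conditional means are preserved, and

$$\mathsf E(2A-X')_+\le\mathsf E(2A-X)_+-\mathsf E\Delta(Y)+2\theta\le\mathsf E(2A-X)_+.$$

On $[A,3A]$, a convex $\varphi$ with $\mathsf E\varphi(X)<+\infty$ lies below its piecewise linear interpolant at the three atoms. That interpolant is an affine function plus a nonnegative multiple of $(2A-x)_+$. Hence $\mathsf E\varphi(X')\le\mathsf E\varphi(X)$. By concavity of the entropy, (3.9), and (6.25),

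$$h(X'\mid Y)-H_{\mathrm c}(G)\ge\theta\,\mathsf E\big[1_I(Y)(\log2-H(P_Y))\big]>0.$$

Proposition 6.1 now gives (i).

(ii) Let $s(t)=e^{-A^2/4}$ on $I$ and $s(t)=d(t)$ elsewhere. Given $Y=t$, let $X'$ be uniform on $[m(t)-s(t),m(t)+s(t)]$. This interval lies in $[A,3A]$, by (6.25) and because $d(t)\le\min\{m(t)-A,3A-m(t)\}$. Range constraints are therefore satisfied. By (3.9) and (6.25), for $A$ large,

$$h(X'\mid Y)-H_{\mathrm c}(G)\ge-\log(2e)+\frac15\Big(\frac{A^2}4-A-\log(2A)\Big)>\frac{A^2}{25}.$$

It remains to check the moments. Let $\varphi(x)=x^p$ with $p\ge1$, and put

$$M=\max_{[A,2A+1]}\varphi'',\qquad\Gamma=\mathsf E\varphi(X)-\mathsf E\varphi(m(Y)).$$

For a law $\mu$ on $[A,3A]$, Taylor's formula gives $\int\varphi\,d\mu-\varphi(m_\mu)=\int\varphi''U_\mu$. When $t\notin I$, the function $U$ of the conditional law of $X'$ is

$$\frac{(d(t)-|a-m(t)|)_+^2}{4d(t)}\le\frac{(d(t)-|a-m(t)|)_+}4\le\frac{U_t(a)}4,$$

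because $U_t$ is $1$-Lipschitz. When $t\in I$, the variable $X'$ stays in $I$ and has conditional variance at most $e^{-A^2/2}$. Therefore

$$\mathsf E\varphi(X')-\mathsf E\varphi(m(Y))\le\Gamma/4+Me^{-A^2/2}. \tag{6.26}$$

For $A$ large, the event $|Y-5A/2|\le1/A$ has probability at least $e^{-A^2/7}$. On this event, both $2A$ and $3A$ have posterior mass at least $1/4$, so $U_Y\ge1/4$ on $[2A+1,3A-1]$. On that interval $\varphi''\ge M/3$, since $p-2\ge-1$. It follows that

$$\Gamma\ge\frac{M(A-2)}{12}\,e^{-A^2/7}\ge2Me^{-A^2/2},$$

for all $A$ above a threshold that does not depend on $p$. Together with (6.26), this gives $\mathsf E\varphi(X')\le\mathsf E\varphi(X)$, and Proposition 6.1 applies. □

**Remark 6.1.** For this law, the rule (4.17) asymptotically reduces the $n$th root of the volume by a factor of at least $e^{A^2/25}$, relative to any fixed finite combination of range constraints, moment constraints, and Stein hyperslabs. By Theorem 5.1, a suitable $\varphi$ recovers all of the loss except a universal factor. The best such factor lies in $]1,18]$; we have not determined its value.
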